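\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{The limit of diversity-induced resonance:\\ the weakest change of a social norm that a society can follow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diversity allows a population to follow signals that are too weak to move identical individuals. We determine how far this effect can go in the public goods model with a social norm of Tessone, S\'anchez and Schweitzer, for well-mixed agents who use the logit rule with rationality $\beta$. We optimize over all distributions of the sensitivity to the norm. In an infinite population, the smallest modulation of the norm that moves the fraction of cooperators back and forth between fixed levels $0<a<b<1$ is
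\[
\exp\big[-(2\pi e^{-\gamma}+o(1))\,b^{-\beta/2}\big]\qquad\text{as }\beta\to\infty,
\]
where $\gamma$ is Euler's constant. For uniform distributions it stays bounded away from zero. All asymptotically optimal populations share the same features: Zipf's law for sensitivities between $1$ and $1/a$, discrete classes at the lower edge that are located by the zeros of the Bessel function $J_0$, and a vanishing share of contrarians. For $N$ agents and a signal of amplitude $N^{-\kappa}$, $0<\kappa<1$, we find a sharp threshold in $\beta$ of order $\log\log N$ and locate it up to $o(1)$. Above it, a suitable population follows the signal in polynomial time. Below it, every population needs a stretched-exponential time for a round trip, even under feedback control.
\end{abstract}

\section{Introduction}

An ensemble of coupled units often responds best to a weak signal when its members are neither identical nor too different. This diversity-induced resonance was discovered in bistable and excitable systems \cite{tmtg} and has since been studied in neurons \cite{perez} and in opinion formation \cite{tt}. Tessone, S\'anchez and Schweitzer \cite{tss} found it in an economic model of conditional cooperation \cite{st}, in which agents differ in their sensitivity to a norm against free-riding. They concluded that a suitably diverse society can be moved by a cheap intervention, and they raised the question of how much effort a change of the norm requires.

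In these works the shape of the disorder is fixed and its width is varied. Several shapes have also been compared with each other \cite{liu}. Such studies establish that diversity helps, but they leave open how much it can help and which diversity is best. Two further lines of research come close to these questions. In Granovetter's noiseless threshold model \cite{granovetter}, uniformly distributed thresholds make every level of participation an equilibrium; exact finite-size results for this model were obtained recently \cite{fontanari,ishikawa}. With logit noise, one has instead the isolated equilibria familiar from discrete choice with social interactions \cite{bd}. Such equilibria can be made degenerate to some finite order by tuning the disorder, as at the tricritical and fourth-order points of the random-field Ising model \cite{aharony,kkk}. To our knowledge, no previous work determines the best possible response of a noisy interacting population over all distributions of the disorder.

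Here we solve this problem for the logit version of the model of Ref.~\cite{tss}, asymptotically in the rationality $\beta$ of the agents. The weakest signal that can drive a given macroscopic change is positive, but it is doubly exponentially small in $\beta$, and we find the exact constant in its exponent. We also obtain the maximal height of the resonance, the structure of the optimal populations, and a sharp threshold for the stochastic model with finitely many agents.

The proofs draw on several classical ideas. The double exponential reflects the loss of accuracy of analytic continuation along a strip, which is quantified in Ref.~\cite{trefethen}. Bessel zeros are known as quadrature nodes for entire functions of exponential type \cite{fo,gr}, and they appear in the related extremal problems \cite{cl}. Our construction uses a Dolph--Chebyshev window \cite{dolph} and a function modeled on the Weyl function of a Krein string \cite{dm}. The new steps are to show that a very responsive population \emph{must} be such a quadrature rule, and to build a positive distribution of sensitivities that attains the resulting bound.

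Section~\ref{sec:model} defines the model and Sect.~\ref{sec:results} states the results. Section~\ref{sec:proofs} contains the proofs, first for the system without driving and then for the driven one. Section~\ref{sec:disc} discusses the implications and the limits of our analysis.

\section{Model}\label{sec:model}

\subsection{Model definition}

Each of $N$ agents either contributes to a public good or free-rides, and $n$ denotes the fraction of contributors. Contributing has a net cost, which we take as the unit of utility. A free-rider with sensitivity $\theta$ suffers a social pressure $\theta\alpha(t)n$, so her gain from cooperating is $\theta\alpha(t)n-1$ \cite{tss}. The strength $\alpha(t)$ of the norm is the signal. It has \emph{amplitude} $\delta<1$ if it is measurable and $|\alpha(t)-1|\le\delta$ at all times. A \emph{square wave} spends half of each period at $1+\delta$ and half at $1-\delta$.

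A \emph{population} is an arbitrary probability measure $g$ on $(-\infty,\infty]$. Agents with $\theta<0$ are contrarians. The value $\theta=\infty$ stands for unconditional cooperators and is included for convenience.

\subsection{Evolutionary dynamics}

Every agent revises her action at rate one. She then cooperates with probability $P_\theta(\alpha n)$, where
\[
P_\theta(x)=F\big(\beta(\theta x-1)\big),\qquad F(z)=\frac1{1+e^{-z}},\qquad P_\infty\equiv1 .
\]
Averaging over the types gives the mean-field equation
\begin{equation}\label{eq:mf}
\dot n=\Phi_g(\alpha(t)n)-n,\qquad \Phi_g(x)=\int P_\theta(x)\,g(d\theta).
\end{equation}
For finite $N$, with $g$ the empirical distribution, the right-hand side of Eq.~(\ref{eq:mf}) is exactly the drift of $n$.

Fix $0<a<b<1$. We say that $g$ can be \emph{steered across $[a,b]$ with amplitude $\delta$} if, for some signal of that amplitude, some solution of Eq.~(\ref{eq:mf}) crosses $[a,b]$ in both directions. No restriction is placed on the time this takes. Let $\delta_*(\beta)$ be the infimum of such amplitudes over all populations, with $\delta_*=1$ if there is none.

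For a signal with period $T$ we also use the spectral amplification factor \cite{tss,sr},
\[
R=4\delta^{-2}\,\big|\langle n(t)e^{2\pi it/T}\rangle_t\big|^2 .
\]
Its supremum over all populations, initial conditions and periodic signals of amplitude $\delta$ is denoted by $R_*(\beta,\delta)$.

\section{Results}\label{sec:results}

Throughout, $\gamma$ is Euler's constant and
\[
c_*=2e^{-\gamma},\qquad A_*=\pi c_*=3.5277\ldots
\]

\subsection{The weakest signal}

\begin{theorem}\label{th:main}
For all $0<a<b<1$,
\[
\lim_{\beta\to\infty} b^{\beta/2}\log\frac1{\delta_*(\beta)}=A_* .
\]
For each $A<A_*$ and all large $\beta$, there is a population without contrarians that crosses $[a,b]$ back and forth, from every initial condition, under any sufficiently slow square wave of amplitude $\delta\ge\exp(-Ab^{-\beta/2})$.

In contrast, there is $\delta_0(a,b)>0$ such that no homogeneous or uniformly distributed population can be steered across $[a,b]$ with amplitude $\delta_0$, whatever the value of $\beta$.
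\end{theorem}

The leading behavior depends only on the upper level $b$. In terms of the usual measure of resonance, the theorem has the following consequence.

\begin{corollary}\label{cor:R}
If $\delta\to0$ and $\beta/\log\log(1/\delta)\to L\in(0,\infty)$, then
\[
\delta^2R_*(\beta,\delta)\to\frac4{\pi^2}\,e^{-4/L}.
\]
\end{corollary}

The factor $4/\pi^2$ corresponds to a society that switches between $n=0$ and $n=1$ in step with the signal.

\subsection{The optimal population}

Let $j_1<j_2<\cdots$ be the positive zeros of $J_0$, and write $\theta_+=\max(\theta,0)$.

\begin{theorem}\label{th:shape}
Suppose that $g_\beta$ can be steered across $[a,b]$ with amplitude $\delta_\beta$, and that $b^{\beta/2}\log(1/\delta_\beta)\to A_*$ as $\beta\to\infty$. Then:
\begin{enumerate}
\item[(i)] $g_\beta((\theta,\infty])\to1/\theta$ for $1<\theta<1/a$;
\item[(ii)] for every continuous function $\chi$ with compact support in $[0,\infty)$,
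\[
\beta\int\chi\big(\theta_+^{\beta/2}\big)\,g_\beta(d\theta)\to\sum_{k\ge1}\frac{4}{j_k^2J_1(j_k)^2}\,\chi\Big(\frac{j_k}{c_*}\Big).
\]
\end{enumerate}
In particular, the agents with $\theta\le1$, who include all contrarians, have total share $o(1/\beta)$.
\end{theorem}

Thus the bulk of an optimal society obeys Zipf's law, while its least sensitive members form separate classes. The first class sits at $\theta\approx1+1.52/\beta$ and has share approximately $2.57/\beta$.

\subsection{Finite populations}

\begin{theorem}\label{th:N}
Fix $0<a<b<1$, $0<\kappa<1$ and $\varepsilon>0$, and put
\[
\delta=N^{-\kappa},\qquad \beta_N=\frac{2}{\log(1/b)}\,\log\frac{\kappa\log N}{A_*}.
\]
There is a constant $C$ such that the following holds for the $N$-agent process for all large $N$.
\begin{enumerate}
\item[(i)] If $\beta\ge\beta_N+\varepsilon$, there are sensitivities $\theta_1,\dots,\theta_N\in[0,\infty]$ and a square wave of amplitude $\delta$ and period at most $CN^\kappa$ with this property. From any state, $n$ reaches $[b,1]$ during a given upper half-period, and $[0,a]$ during a given lower half-period, each with probability at least $1-CN^{\kappa-1}$.
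\item[(ii)] If $0<\beta\le\beta_N-\varepsilon$, take any sensitivities, any initial state and any signal of amplitude $\delta$, which may depend on the history of the process. The probability that $n$ crosses $[a,b]$ in both directions before time $\exp(N^{1-\kappa})$ is at most $\exp(-N^{1-\kappa})$.
\end{enumerate}
\end{theorem}

\section{Analytical approach}\label{sec:proofs}

A population can be steered by a weak signal only if every level in $[a,b]$ is almost an equilibrium of the undriven system. The central quantity is therefore
\[
e(\beta)=\inf_g\ \max_{a\le x\le b}|\Phi_g(x)-x| .
\]
We bound it from below in Sect.~\ref{sec:sum} and from above in Sect.~\ref{sec:build}. Constants $C$ may depend on $a$, $b$ and on auxiliary parameters that are fixed before $\beta$, but never on $\beta$, $g$ or $N$. The Bessel function formulas that we use are in Chapter 10 of Ref.~\cite{dlmf}.

\subsection{The response function in the complex plane}

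The poles of $F$ are the odd multiples of $i\pi$. They are simple, with residue one, and $F$ is bounded away from them. Put $\varphi=\arctan(\pi/\beta)$.

\begin{lemma}\label{lem:sector}
For all $\beta>0$, all $\theta$ and $0<\vartheta\le\varphi$,
\[
|P_\theta(x)|\le C+\frac{C}{(1+\beta)\vartheta}\qquad\text{if }|\arg x|\le\varphi-\vartheta .
\]
Moreover, $|\Phi_g^{(m)}|\le C_m(1+\beta)^m$ on $[a/2,2]$, and $e(\beta)$ is bounded away from zero on bounded sets of $\beta$.
\end{lemma}

\begin{proof}
The point $\beta(\theta x-1)$ lies on the line through $-\beta$ with direction $\arg x$. Seen from $-\beta$, each pole is at distance at least $(\beta^2+\pi^2)^{1/2}$, in a direction whose argument has modulus in $[\varphi,\pi/2)$. Its distance from the line is therefore at least $(\beta^2+\pi^2)^{1/2}\sin\vartheta$. This proves the first bound. Taking $\vartheta=\varphi/2$ and using Cauchy's estimates gives the second.

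For bounded $\beta$, the functions $\Phi_g$ are uniformly bounded in a fixed sector. If a sequence of them converged to $x$ on $[a,b]$, it would do so throughout the sector by Vitali's theorem. This contradicts $\Phi_g(2)\le1$.
\end{proof}

Until Sect.~\ref{sec:drive} we take $\beta$ large. Set $\lambda=\pi/\varphi=\beta+O(1/\beta)$ and use the coordinates
\[
x=e^{\zeta/\lambda},\qquad y=e^{-\zeta/2}=x^{-\lambda/2}.
\]
The sector $|\arg x|<\varphi$ becomes the strip $|\Im\zeta|<\pi$, and also the half-plane $\Re y>0$. We label an agent by
\[
\tau=-\lambda\log(\theta\cos\varphi)\qquad\text{or by}\qquad v=e^{-\tau/2},
\]
with $\tau=+\infty$ if $\theta\le0$ and $\tau=-\infty$ if $\theta=\infty$. For $0<\theta<\infty$ we then have $P_\theta(x)=k(\zeta-\tau)$, where
\[
k(\zeta)=F(Z(\zeta)),\qquad Z(\zeta)=\beta\Big(\frac{e^{\zeta/\lambda}}{\cos\varphi}-1\Big).
\]
Since $\cos\varphi=1+O(\beta^{-2})$, direct expansion gives
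\begin{equation}\label{eq:Z1}
Z(i\pi)=i\pi,\qquad Z'(\zeta)=1+O\big((1+|\zeta|)/\beta\big)\quad\text{for }|\zeta|\le\beta .
\end{equation}
For $s=\Re\zeta$ and $|\Im\zeta|\le2\pi$ it also gives
\begin{equation}\label{eq:Z2}
\Re Z\ge0.9\,s\quad(s\ge1),\qquad \Re Z\le-0.9\min(|s|,\sqrt\beta)\quad(s\le-1).
\end{equation}

\subsection{Dynamics without driving: a sum rule}\label{sec:sum}

Consider a sequence $\beta\to\infty$ and populations $g_\beta$ such that, for some fixed $A>0$ and all large $\beta$ in the sequence,
\begin{equation}\label{eq:flat}
\max_{a\le x\le b}|\Phi_{g_\beta}(x)-x|\le\exp(-Ab^{-\beta/2}).
\end{equation}
Let $\mu_\beta$ be the image of $\lambda g_\beta$ under $\theta\mapsto v$. Call $f$ \emph{admissible} if it is even, entire, real on the real axis, and
\[
|f(w)|\le C(1+|w|)^{-2}e^{\sigma|\Im w|}\qquad\text{for some }0<\sigma<2A/\pi .
\]
We set $f(\infty)=0$ and
\[
\Lambda(f)=2\int_0^1\frac{f(v)-f(0)}v\,dv+2\int_1^\infty\frac{f(v)}v\,dv .
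\]

\begin{proposition}\label{prop:sum}
Under Eq.~(\ref{eq:flat}), $\Phi_{g_\beta}(x)\to x$ for $a\le x<1$, and $\int f\,d\mu_\beta\to\Lambda(f)$ for every admissible $f$.
\end{proposition}

\begin{proof}
\emph{Step 1: continuation of the error.}
Let $E(\zeta)=\Phi_{g_\beta}(x)-x$ and $\nu=\pi/(\pi-\beta^{-2}/2)$. The variable $w=(b^{\lambda/2}y)^\nu$ maps the strip $|\Im\zeta|<\pi/\nu$ onto the right half-plane. It maps $a\le x\le b$ onto $[1,V]$, where $V\to\infty$. By Lemma~\ref{lem:sector}, $|E/(1+x)|\le C\beta^2$ in this strip.

The function $\omega(w)=(2/\pi)\Re\arcsin w$ is harmonic in the half-plane slit along $[1,\infty)$ and takes values in $[0,1]$. It vanishes on the imaginary axis and equals one on the slit. The maximum principle in the slit half-plane yields
\[
\log\Big|\frac{E}{1+x}\Big|\le\log(C\beta^2)-Ab^{-\beta/2}\,[\omega(w)-\omega(w/V)] .
\]
For $|w|=o(1)$ the bracket is $(2/\pi+o(1))\Re w$. Furthermore $b^{(\nu\lambda-\beta)/2}\to1$, and $\Re y^\nu\ge\Re y-C|y|/\beta^2$ when $|y|\ge1$. Hence, for each $0<\sigma<2A/\pi$,
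\begin{equation}\label{eq:cont}
|E(\zeta)|\le C\beta^2\exp\big(-\sigma\Re y+C|y|/\beta^2\big)
\end{equation}
whenever $1\le|y|\le b^{-\lambda/2}/\beta$ and $|\Im\zeta|\le\pi-\beta^{-2}$. This proves the first assertion.

At $\zeta=-8\log\beta$, Eq.~(\ref{eq:cont}) gives $1-\Phi_{g_\beta}=O(\log\beta/\beta)$. At this point, every agent with $\tau\ge-8\log\beta$ cooperates with probability at most $k(0)\le2/3$. Therefore
\begin{equation}\label{eq:mass}
\lambda\,g_\beta(\tau\ge-8\log\beta)=O(\log\beta).
\end{equation}

\emph{Step 2: a contour integral.}
Put $U(\zeta)=f(iy)$. This function is entire and is real on the lines $\Im\zeta=0$ and $\Im\zeta=\pi$, with $U(\tau+i\pi)=f(e^{-\tau/2})$. Let $s_1=4\log\beta$. Let $\mathcal C$ run horizontally from $\zeta_1=-s_1+i(\pi-\beta^{-2})$ to $i(\pi-\beta^{-2})$, and then down to $0$. On $\mathcal C$ we have $\Re y\le1$, so $|U|\le C$. Define
\[
\ell(H)=\frac1\pi\Im\int_{\mathcal C}U(\zeta)H(\zeta)\,d\zeta .
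\]
If $H$ is holomorphic in the strip and real on the real axis, Cauchy's theorem lets us move the vertical part of $\mathcal C$ to any abscissa without changing $\ell(H)$. For $H=E$ we move it to $-s_1$. There $|y|=\beta^2$, and Eq.~(\ref{eq:cont}) gives $|UE|\le C\beta^{-2}$. Thus $\lambda\ell(E)\to0$.

On $\mathcal C$ we also have $\lambda(x-1)=\zeta+O(\log^2\beta/\beta)$. It follows that
\begin{equation}\label{eq:dual}
\lambda\int\ell(P_\theta-1)\,g_\beta(d\theta)=\ell(\zeta)+o(1).
\end{equation}
To evaluate $\ell(\zeta)$, move the horizontal part to $\Im\zeta=\pi$, at a cost $o(1)$, and the vertical part to $\Re\zeta=S$. They contribute $\int_{-s_1}^Sf(e^{-\tau/2})\,d\tau$ and $-Sf(0)+O(Se^{-S})$, respectively. Letting $S\to\infty$ shows that $\ell(\zeta)\to\Lambda(f)$.

\emph{Step 3: the contribution of one agent.}
We claim that, uniformly in $\tau$,
\begin{equation}\label{eq:one}
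\ell\big(F(\cdot-\tau)-1\big)=f(e^{-\tau/2})+O(\beta^{-2}).
\end{equation}
For finite $\tau$, send the vertical part of $\mathcal C$ to $+\infty$, where it vanishes. Near $\zeta_1$ on the horizontal part, $|U|\le C\beta^{-4}$ and $|F|\le C\beta^2$. At a cost $O(\beta^{-2})$ we may thus shift the left endpoint by at most one, so that its real part differs from $\tau$ by at least $1/2$.

The integrand is real on $\Im\zeta=\pi$. By reflection, the expression equals $1/(2\pi i)$ times the difference of the integrals along the half-lines $\Im\zeta=\pi\mp\beta^{-2}$. Closing this contour on the left costs $O(\beta^{-4})$. If the pole $\tau+i\pi$ is enclosed, its residue is $f(e^{-\tau/2})$. If it is not, then $f(e^{-\tau/2})=O(\beta^{-4})$. This proves Eq.~(\ref{eq:one}), and the cases $\tau=\pm\infty$ follow by continuity.

It remains to replace $P_\theta$ by $F(\zeta-\tau)$ in Eq.~(\ref{eq:dual}). Suppose first that $|\tau|\le8\log\beta$. For $\zeta\in\mathcal C$ put $\Delta=|\zeta-\tau-i\pi|$. By Eq.~(\ref{eq:Z1}), $Z(\zeta-\tau)$ differs from $\zeta-\tau$ by $O(\Delta\log\beta/\beta)$. Between these two points $|F'|\le C/\min(1,\Delta)^2$. Hence
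\[
|P_\theta(x)-F(\zeta-\tau)|\le\frac{C\log^2\beta}{\beta\min(1,\Delta)} .
\]
The integral of this bound along $\mathcal C$ is $O(\log^3\beta/\beta)$. By Eq.~(\ref{eq:mass}), these agents cause a total error $o(1)$.

Suppose next that $|\tau|>8\log\beta$. Then $|\Re\zeta-\tau|\ge4\log\beta$ on $\mathcal C$. By Eq.~(\ref{eq:Z2}), $P_\theta(x)$ and $F(\zeta-\tau)$ are within $O(\beta^{-3})$ of the same value, $0$ or $1$. This includes $\theta\le0$, for which $\Re\beta(\theta x-1)\le-\beta$. The total mass is at most $\lambda$, so the error is again $o(1)$. Equations~(\ref{eq:dual}) and (\ref{eq:one}) now give the sum rule.
\end{proof}

Combining the sum rule with the positivity of $\mu_\beta$ gives the constant $A_*$.

\begin{proposition}\label{prop:lower}
Equation~(\ref{eq:flat}) implies $A\le A_*$. If it holds for every $A<A_*$, then $\mu_\beta$ converges vaguely on $[0,\infty)$ to the measure with mass $4/(j_kJ_1(j_k))^2$ at each point $j_k/c_*$.
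\end{proposition}

\begin{proof}
Write $\sinc w=\sin w/w$. For small $\varepsilon>0$, the function $(1-\sinc\varepsilon v)/v^2$ is admissible and is at least $C^{-1}(1+v)^{-2}$. So $\int(1+v)^{-2}d\mu_\beta$ is bounded. Consequently $\mu_\beta$ has vague limit points $\mu$ on $[0,\infty)$. Each satisfies $\int(1+v)^{-2}d\mu<\infty$, and $\int f\,d\mu=\Lambda(f)$ for all admissible $f$ that are $O(v^{-3})$.

For $0<c<A/\pi$ and small $\varepsilon$, we may take $f(v)=J_0(cv)^2\sinc^2(\varepsilon v)$. Letting $\varepsilon\to0$ and using Fatou's lemma, we get
\begin{equation}\label{eq:key}
0\le\int J_0(cv)^2\,d\mu\le\Lambda\big(J_0(c\,\cdot)^2\big)=2\log\frac{c_*}{c}.
\end{equation}
The last equality follows from $\Lambda(f)=2\lim_{s\downarrow0}[\int_0^\infty f(v)v^{s-1}dv-f(0)/s]$ and the Weber--Schafheitlin integral
\[
\int_0^\infty J_0(w)^2w^{s-1}dw=\frac{\Gamma(s/2)\,\Gamma(1-s)}{2^{1-s}\,\Gamma(1-s/2)^3}=\frac1s+\log2-\gamma+O(s).
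\]
Thus $c\le c_*$ for all $c<A/\pi$, which means $A\le A_*$.

If every $A<A_*$ is allowed, let $c\uparrow c_*$ in Eq.~(\ref{eq:key}). This shows that $\mu$ is supported on the points $j_k/c_*$. To find the masses, use
\[
f_k(w)=\frac{w^2J_0(w)^2}{(w^2-j_k^2)^2}.
\]
It equals $J_1(j_k)^2/4$ at $j_k$ and vanishes at the other zeros. We have
\[
\int_0^1uJ_0(j_ku)J_0(wu)\,du=\frac{j_kJ_1(j_k)J_0(w)}{j_k^2-w^2},\qquad \int_0^1uJ_0(j_ku)^2du=\frac{J_1(j_k)^2}{2}.
\]
Parseval's identity for the Hankel transform therefore gives $\Lambda(f_k(c\,\cdot))=1/j_k^2$ for every $c>0$. Apply the sum rule to $f_k(c\,\cdot)$ and let $c\uparrow c_*$ by dominated convergence. The result is $\mu(\{j_k/c_*\})J_1(j_k)^2/4=1/j_k^2$. The limit point is thus unique and is the stated measure.
\end{proof}

\subsection{Dynamics without driving: an optimal population}\label{sec:build}

We now show that $A_*$ is attained.

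\begin{proposition}\label{prop:upper}
Fix $0<A<A_*$ and put $\eta=\exp(-Ab^{-\beta/2})$. There is $q\in(0,a]$ such that, for every large $\beta$, some population on $[0,\infty]$ satisfies
\begin{align*}
\Phi_g(x)&\ge\max(q,\,x-\eta)&&\text{for }0\le x\le b+\beta^{-2},\\
\Phi_g(x)&\le x+\eta&&\text{for }x\ge a/2 .
\end{align*}
\end{proposition}

We will first write down the desired response as a positive mixture of translates of $F$. Real agents contribute translates of $k$, and the difference between $k$ and $F$ is far larger than $\eta$. The next lemma removes this difference exactly. Let
\[
W(\tau)=e^{\tau/(2\lambda)}\quad(\tau\le0),\qquad W(\tau)=e^{-\tau/4}\quad(\tau\ge0).
\]

\begin{lemma}\label{lem:dec}
Let $p$ be a real $C^1$ function with $|p|+|p'|\le CW$. For large $\beta$ there is a real continuous $\rho$ with $|\rho-p|\le C'\beta^{-1/2}W$ such that, for all real $\zeta$,
\begin{equation}\label{eq:dec}
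\int\big[k(\zeta-\tau)-F(-\beta)\big]\rho(\tau)\,d\tau=\int F(\zeta-\tau)\,p(\tau)\,d\tau .
\end{equation}
\end{lemma}

\begin{proof}
In the strip $\Omega=\{-3/(4\lambda)\le\Re z\le1/2\}$ consider
\[
M(z)=\int k'(s)e^{zs}ds,\qquad M_0(z)=\int F'(s)e^{zs}ds=\frac{\pi z}{\sin\pi z}.
\]
We first show that $M/M_0=1+O(1/\beta)$ uniformly in $\Omega$. By symmetry assume $\Im z\ge0$. Shift the integral for $M-M_0$ to the line $\Im\zeta=2\pi$. The only pole crossed is $i\pi$, where $F$ has residue $1$ and $k$ has residue $1/Z'(i\pi)=1+O(1/\beta)$. Its contribution is $O(|z|e^{-\pi\Im z}/\beta)$.

On the new line, with $s=\Re\zeta$, Eqs.~(\ref{eq:Z1}) and (\ref{eq:Z2}) give
\begin{align*}
|k'-F'|&\le C(1+s^2)e^{-|s|}/\beta&&\text{for }|s|\le\beta^{1/3},\\
|k'|&\le Ce^{s/\lambda}e^{-0.9s}&&\text{for }s>\beta^{1/3},\\
|k'|&\le Ce^{s/\lambda}e^{-0.9\beta^{1/3}}&&\text{for }s<-\beta^{1/3}.
\end{align*}
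Together with $|F'|\le Ce^{-|s|}$, these bounds show that the line integral is $O(e^{-2\pi\Im z}/\beta)$. Since $|M_0(z)|\ge C^{-1}(1+|z|)e^{-\pi\Im z}$, the claim follows.

For a real, compactly supported $C^1$ function $u$, put $\hat u(z)=\int u(s)e^{zs}ds$ and
\[
\mathcal Tu(\tau)=\frac1{2\pi i}\int_{\Re z=\sigma}\Big(\frac{M_0(z)}{M(z)}-1\Big)\hat u(z)e^{-z\tau}dz .
\]
This is a real function, and it does not depend on $\sigma\in[-3/(4\lambda),1/2]$. Fourier inversion gives $k'*(u+\mathcal Tu)=F'*u$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
|\mathcal Tu(\tau)|\le C\beta^{-1}e^{-\sigma\tau}\,\|e^{\sigma s}u(s)\|_{H^1}.
\]

Using a partition of unity with uniformly bounded derivatives, write $p=\sum_{j\ge0}(p_j^++p_j^-)$. Here $p_j^+$ is supported in $[j-1,j+1]$ and $p_j^-$ in $[-(j+2)\lambda,-j\lambda]$. For $\tau\ge0$, the choices $\sigma=0$ and $\sigma=1/2$ give
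\[
|\mathcal Tp_j^+(\tau)|\le\frac C\beta\, e^{-j/4}\min\big(1,e^{(j-\tau)/2}\big),\qquad
|\mathcal Tp_j^-(\tau)|\le\frac C\beta\, e^{-(j\lambda+\tau)/2}.
\]
For $\tau<0$, the choices $\sigma=0$ and $\sigma=-3/(4\lambda)$ give
\[
|\mathcal Tp_j^+(\tau)|\le\frac C\beta\, e^{-j/8}e^{3\tau/(4\lambda)},\qquad
|\mathcal Tp_j^-(\tau)|\le\frac{C\sqrt\lambda}\beta\, e^{-j/2}\min\big(1,e^{3(j+\tau/\lambda)/4}\big).
\]
In both cases the sum over $j$ is at most $C\beta^{-1/2}W(\tau)$. Set $\rho=p+\sum_j(\mathcal Tp_j^++\mathcal Tp_j^-)$. Then $k'*\rho=F'*p$. Integrating from $-\infty$ and using $k(-\infty)=F(-\beta)$ gives Eq.~(\ref{eq:dec}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $c$ with $A/\pi<c<c_*$. On the upper edge $\zeta=\tau+i\pi$ of the strip we have $y=-iv$, with $v=e^{-\tau/2}$.

\emph{Step 1: the profile near $n=1$.}
For a small fixed $\varepsilon>0$ define, with the modified Bessel functions $I_0,I_1,K_0,K_1$,
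\[
\frac1{h(y)}=1+\frac1{\varepsilon y}+y^{-1/2}(1+y)^{-1/2},\qquad
d(y)=-2\,\frac{K_0(cy)-h(y)K_1(cy)}{I_0(cy)+h(y)I_1(cy)} .
\]
For $\Re y\ge0$, $y\ne0$, we have $\Re(1/h)\ge1$. The ratio $I_1(w)/I_0(w)=\sum_k2w/(w^2+j_k^2)$ has nonnegative real part for $\Re w\ge0$, and $I_0$ and $I_1$ have no common zero. So the denominator of $d$ does not vanish, and $d$ is holomorphic near every such $y$. We need four properties of $d$.

(a) As $y\to0$ in $|\arg y|\le3\pi/4$, the series of the Bessel functions give
\[
\zeta+d(y)=r_\infty-\frac{2\varepsilon^2}c\,y^{1/2}+O(|y|),\qquad r_\infty=2\log\frac c{c_*}+\frac{2\varepsilon}c .
\]
By Cauchy's estimates this expansion may be differentiated. We take $\varepsilon$ so small that $r_\infty<0$.

(b) For large $|y|$ with $\Re y\ge-1$ we have $h=1+O(1/|y|)$. The standard asymptotic expansions then give
\[
K_0-hK_1=O(|y|^{-3/2}|e^{-cy}|),\qquad I_0+hI_1=(2\pi cy)^{-1/2}e^{cy}\big(2+O(1/|y|)\big).
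\]
In the second formula, the terms in $e^{-cy}$ of $I_0$ and $I_1$ cancel to leading order. Hence $G(y)=e^{2cy}d(y)$ satisfies $|G|+|G'|\le C/|y|$ for $|y|\ge1$, $\Re y\ge0$.

(c) The function $w(K_1(w)/K_0(w)-1)$ is bounded on $(0,\infty)$, by its behavior at the two ends. For small $\varepsilon$ we therefore have $1/h(y)>K_1(cy)/K_0(cy)$, and so $d(y)<0$, for all $y>0$.

(d) On the upper edge, the connection formulas give
\[
d=-i\pi+\pi\,\frac{Y_0-ihY_1}{J_0-ihJ_1},
\]
where the Bessel functions are evaluated at $cv$. The Wronskian $J_1Y_0-J_0Y_1=2/(\pi cv)$ then yields
\[
\Im(\zeta+d)=\frac{2\Re h}{cv\,|J_0-ihJ_1|^2}>0 .
\]
Together with (a) and (b), this shows that $\Im(\zeta+d)$ is comparable to $\min(1,v^{1/2})$.

\emph{Step 2: matching the profile to the interval.}
Let $Y=(b+\beta^{-2})^{-\lambda/2}=(1+o(1))b^{-\beta/2}$ and
\[
B(y)=\frac{\cosh\big(2cY\arccos(y/Y)\big)}{\cosh(\pi cY)},\qquad r(\zeta)=\zeta+G(y)B(y).
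\]
Since $\cosh$ is even, $B$ is holomorphic outside $(-\infty,-Y]$. We have $B(0)=1$, and $|B|\le1$ for $\Re y\ge0$. On the real axis, $B>0$ for $0<y\le Y$ and $|B|\le2e^{-\pi cY}$ for $y\ge Y$. With (b) and (c), this gives for real $\zeta$
\begin{equation}\label{eq:real}
|r-\zeta|\le Ce^{-\pi cY}\quad(x\le b+\beta^{-2}),\qquad r<\zeta\quad(x>b+\beta^{-2}).
\end{equation}

On the upper edge, $B=\cos\psi+i\tanh(\pi cY)\sin\psi$ with $\psi=2cY\arsinh(v/Y)$. Hence $|dB/dv|\le2c$ for all $v$, and $|e^{2cy}B-1|\le Cv/Y$ for $v\le\sqrt Y$. For $v\ge\sqrt Y$, both $d$ and $GB$ are $O(Y^{-1/2})$. It follows that $GB-d=o(1)\min(1,v^{1/2})$, uniformly on the edge. Using (a), (b) and (d), we obtain there, for large $\beta$,
\begin{equation}\label{eq:edge}
\begin{gathered}
C^{-1}\min(1,v^{1/2})\le\Im r\le C\min(1,v^{1/2}),\\
|r'|\le C\min(1,v^{1/2}),\qquad|\Re r-\min(\tau,0)|\le C .
\end{gathered}
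\end{equation}

The function $\Psi_1=e^{r/\lambda}$ is holomorphic on the closed strip. It tends to $0$ at the left end and to $e^{r_\infty/\lambda}<1$ at the right end, uniformly in $\Im\zeta$. Put $p_1(\tau)=(\lambda/\pi)\Im\Psi_1(\tau+i\pi)$. By Eq.~(\ref{eq:edge}) there is a constant $c_1\in(0,1]$ such that
\[
p_1\ge c_1W_1,\qquad|p_1|+|p_1'|\le CW_1,
\]
where $W_1(\tau)=e^{\tau/\lambda}$ for $\tau\le0$ and $W_1(\tau)=e^{-\tau/4}$ for $\tau\ge0$.

\emph{Step 3: the profile near $n=0$.}
We need a heavier left tail in order to use Lemma~\ref{lem:dec}, and a positive limit at $x=0$. Put $x_1=ab^3/2$, $\varepsilon_1=c_1/4$ and
\[
X(\xi)=\exp\big(-x_1^{-\lambda/4}e^{\xi/4}\big),\qquad
Q(\zeta)=\frac{\varepsilon_1}\lambda\int_\zeta^{+\infty}\Big(e^{\xi/\lambda}-\frac{\sqrt{x_1}}4e^{\xi/(2\lambda)}\Big)X(\xi)\,d\xi .
\]
In the strip, $|X|\le\exp(-x_1^{-\lambda/4}e^{\Re\xi/4}/\sqrt2)\le1$, and $X'$ is uniformly bounded. By dominated convergence, $Q(-\infty)\to\varepsilon_1x_1/2$ as $\beta\to\infty$. Thus $Q(-\infty)\ge q:=\varepsilon_1x_1/4$ for large $\beta$. On the real axis $Q$ first increases and then decreases to zero, so $Q\ge0$. For $x\ge a/2$ we have $Q\le C\exp(-b^{-3\lambda/4}/2)=o(\eta)$.

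Put
\[
p_2(\tau)=\frac\lambda\pi\Im Q(\tau+i\pi)=\frac\lambda\pi\int_0^\pi\Re Q'(\tau+iu)\,du .
\]
Then $|p_2|+|p_2'|\le CW$. With $\tau_1=\lambda(\log x_1-1)$, there are three ranges to consider.
\begin{itemize}
\item For $\tau\le\tau_1$ we have $X=1+o(1)$, so $p_2\ge\varepsilon_1\sqrt{x_1}\,W/5-\varepsilon_1W_1$.
\item For $\tau_1\le\tau\le0$ we have $|p_2|\le2\varepsilon_1W_1$, and $W_1$ is comparable to $W$.
\item For $\tau\ge0$ we have $|p_2|=o(1)W$, and $W_1=W$.
\end{itemize}
Consequently $p=p_1+p_2$ satisfies $p\ge C^{-1}W$ and $|p|+|p'|\le CW$.

\emph{Step 4: the population.}
Let $\Psi=\Psi_1+Q$. Integrate $\Psi(\xi)/(1-e^{\xi-\zeta})$ around long rectangles in the strip. For real $\zeta$, the residue theorem gives
\[
\Psi(\zeta)=\Psi(-\infty)+\frac1\lambda\int F(\zeta-\tau)\,p(\tau)\,d\tau .
\]
The function $\rho$ of Lemma~\ref{lem:dec} is positive for large $\beta$. Give the agents with label in $d\tau$ the mass $\rho(\tau)d\tau/\lambda$, and let $m$ be their total mass. Letting $\zeta\to\infty$ in Eq.~(\ref{eq:dec}) shows that $(1-F(-\beta))m=\Psi(+\infty)-\Psi(-\infty)$.

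Put mass $m_\infty$ at $\theta=\infty$, where $m_\infty+(1-m_\infty)F(-\beta)=\Psi(-\infty)$. Then $m_\infty\ge0$ because $\Psi(-\infty)\ge q>F(-\beta)$, and $m+m_\infty\le1$ because $\Psi(+\infty)<1$. Put the remaining mass at $\theta=0$. By Eq.~(\ref{eq:dec}), this population has exactly
\[
\Phi_g(x)=\Psi(\zeta)=x\,e^{(r-\zeta)/\lambda}+Q(\zeta).
\]
This function is nondecreasing and is at least $q$. Since $\pi c>A$, Eq.~(\ref{eq:real}) and the bounds on $Q$ give the remaining inequalities.
\end{proof}

\subsection{Dynamics with driving}\label{sec:drive}

We first record two simple facts.

\begin{lemma}\label{lem:steer}
(i) If $g$ can be steered across $[a,b]$ with amplitude $\delta$, then for every $n\in(a,b)$ there is $x_n$ with $|x_n-n|\le\delta n$ and $\Phi_g(x_n)=n$. Hence $|\Phi_g(x)-x|\le C(1+\beta)\delta$ on $[a,b]$.

(ii) Let $\beta\to\infty$. Suppose that for each $n$ in an open interval $I\subset(0,1)$ there are points $x_n\to n$ with $\Phi_{g_\beta}(x_n)\to n$. Then $g_\beta((\theta,\infty])\to1/\theta$ whenever $1/\theta\in I$.
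\end{lemma}

\begin{proof}
(i) Suppose $\Phi_g(\alpha n)<n$ for all $\alpha\in[1-\delta,1+\delta]$. Then the velocity is negative near the level $n$ for every signal, and this level cannot be crossed upwards. The opposite strict inequality forbids downward crossings. So $x_n$ exists by continuity. The last bound follows from Lemma~\ref{lem:sector} if $\delta\le1/2$, and it is trivial otherwise.

(ii) For $n<1/\theta<n'$ in $I$, we have $\Phi_{g_\beta}(x_n)\le g_\beta((\theta,\infty])+o(1)$ and $\Phi_{g_\beta}(x_{n'})\ge g_\beta((\theta,\infty])-o(1)$. Let $n$ and $n'$ tend to $1/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:lower}, $e(\beta)\ge\exp(-Ab^{-\beta/2})$ for every $A>A_*$ and all large $\beta$. By Lemma~\ref{lem:steer}, $\delta_*(\beta)\ge e(\beta)/(C(1+\beta))$. So the upper limit in the theorem is at most $A_*$.

Conversely, take the population of Proposition~\ref{prop:upper} and an amplitude with $8\eta/q\le\delta\le\beta^{-2}$. Treating $n\le q/2$ and $n\ge q/2$ separately in the first line, we get
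\begin{equation}\label{eq:drift}
\begin{aligned}
\Phi_g((1+\delta)n)-n&\ge q\delta/4&&\text{for }0\le n\le b,\\
\Phi_g((1-\delta)n)-n&\le-q\delta/4&&\text{for }a\le n\le1 .
\end{aligned}
\end{equation}
Under a square wave, $n$ therefore reaches $[b,1]$ within a time $4/(q\delta)$ of the start of each upper half-period, and stays there until the signal switches. The same holds for $[0,a]$ in each lower half-period. Larger amplitudes only help, because $\Phi_g$ is nondecreasing. The factor $8/q$ is absorbed by a slightly larger choice of $A<A_*$ in the proposition. This proves the limit and the second assertion.

Finally, suppose that a sequence of homogeneous or uniform populations could be steered with amplitudes tending to zero. Lemmas~\ref{lem:sector} and \ref{lem:steer}(i) force $\beta\to\infty$. By Lemma~\ref{lem:steer}(ii), the tails then converge to $1/\theta$ on $(1/b,1/a)$. But these tails are affine wherever they lie strictly between $0$ and $1$, whereas $1/\theta$ is strictly convex.
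\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shape}]
By Lemma~\ref{lem:steer}(i), Eq.~(\ref{eq:flat}) holds for every $A<A_*$. Part (i) follows from Proposition~\ref{prop:sum} and Lemma~\ref{lem:steer}(ii). Part (ii) follows from Proposition~\ref{prop:lower}. Indeed, $\lambda/\beta\to1$, and $v=(\theta_+\cos\varphi)^{\lambda/2}$ differs from $\theta_+^{\beta/2}$ by $o(1)$ uniformly when either is bounded. The last statement holds because $j_1/c_*>1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:R}]
Put $b_L=e^{-2/L}$. By Theorem~\ref{th:main}, steering across a fixed interval $[a,b]$ is eventually possible if $b<b_L$, and eventually impossible if $b>b_L$.

In the first case, Eq.~(\ref{eq:drift}) and a very slow square wave give $n\ge b$ for almost half of each period and $n\le a$ for almost all of the other half. Hence $\delta^2R_*\ge4(b-a)^2/\pi^2$. Let $a\to0$ and $b\to b_L$.

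For the upper bound, note that the period map of Eq.~(\ref{eq:mf}) is monotone, so every solution approaches a periodic one. If the range of the latter has length $l$, then $|\langle ne^{2\pi it/T}\rangle_t|\le l/\pi$. Fix $\varepsilon>0$. If $l\ge b_L+\varepsilon$, the range contains one of the finitely many intervals $[j\varepsilon/4,(j+1)\varepsilon/4]\subset(0,1)$ with right endpoint above $b_L$. For small $\delta$ this is impossible. Thus $\delta^2R_*\le4(b_L+\varepsilon)^2/\pi^2$ eventually.
\end{proof}

\subsection{Finite populations}

\begin{proof}[Proof of Theorem~\ref{th:N}]
Given the state, $n$ jumps by $\pm1/N$ at rates $N\omega_\pm$. These satisfy $\omega_++\omega_-\le1$ and $\omega_+-\omega_-=\Phi_N(\alpha n)-n$, where $\Phi_N$ is the response function of the empirical distribution.

(i) Since $A_*b^{-\beta_N/2}=\kappa\log N$, we can fix $A<A_*$ such that $\eta=o(\delta)$ in Proposition~\ref{prop:upper}. If $\beta\le\log N$, then $\delta\le\beta^{-2}$ and Eq.~(\ref{eq:drift}) holds. If $\beta>\log N$, we obtain Eq.~(\ref{eq:drift}) by using the proposition with $(1+b)/2$ in place of $b$.

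Let $\theta_i$ be the quantile of $g$ at level $(i-1/2)/N$. Since $P_\theta(x)$ is monotone in $\theta$ and lies in $[0,1]$, we have $|\Phi_N-\Phi_g|\le1/N=o(\delta)$. So in an upper half-period the drift is at least $q\delta/8$ as long as $n<b$. Choose the half-period $T_0=16/(q\delta)$. If $n$ stays below $b$ throughout, the martingale part of $n$ must be at most $-1$ at time $T_0$. Its variance is at most $T_0/N$, so this event has probability at most $CN^{\kappa-1}$. The lower half-period is treated in the same way.

(ii) By Proposition~\ref{prop:lower} and Lemma~\ref{lem:sector}, there is $\kappa'\in(0,\kappa)$ such that $e(\beta)\ge\eta':=N^{-\kappa'}$ for all $\beta\le\beta_N-\varepsilon$ and all large $N$. So $D(x)=\Phi_N(x)-x$ satisfies $|D(x_0)|\ge\eta'$ at some $x_0\in[a,b]$.

Fix an integer $m\ge2$ with $\kappa'(1+1/m)<\kappa$. By Lemma~\ref{lem:sector}, $D$ is within $\eta'/4$ of its Taylor polynomial of degree $m-1$ at $x_0$ on a subinterval of $[a,b]$ that contains $x_0$ and has length $C^{-1}\eta'^{1/m}/(1+\beta)$. By Markov's inequality for polynomials, the polynomial has modulus at least $\eta'/2$ on an interval that fills a fixed fraction of this one. We obtain an interval $I\subset(a,b)$ of length
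\[
l\ge C^{-1}\eta'^{1/m}/(1+\beta)
\]
on which $|D|\ge\eta'/4$. The signal changes the drift by at most $C(1+\beta)\delta=o(\eta')$. Thus on $I$ the drift has a fixed sign and modulus at least $u:=\eta'/8$, for every signal.

Suppose the sign is negative; the other case is symmetric. We have
\[
\omega_+(e^u-1)+\omega_-(e^{-u}-1)\le u(\omega_+-\omega_-)+u^2\le0\qquad\text{on }I,
\]
so $e^{uNn}$ is a supermartingale while $n\in I$. Each entry into $I$ from below therefore leads to an exit at the top with probability at most $e^{-u(Nl-2)}$. The expected number of entries before time $t$ is at most $Nt$. So an upward crossing of $[a,b]$ occurs before time $t$ with probability at most $Nt\,e^{-u(Nl-2)}$. Since $\beta=O(\log\log N)$, our choice of $m$ gives $uNl/N^{1-\kappa}\to\infty$. Taking $t=\exp(N^{1-\kappa})$ completes the proof.
\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

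We have determined the limit of diversity-induced resonance in a model of social norms with logit dynamics. The shape of the diversity turns out to matter far more than its amount. A uniform distribution, however well its mean and width are tuned, needs a signal of order one to produce a given macroscopic change. The best distribution needs a signal that is doubly exponentially small in the rationality of the agents. Accordingly, a rationality of order $\log\log N$ is enough for a suitable society of $N$ agents to follow a signal of amplitude $N^{-\kappa}$, for any fixed $\kappa<1$.

The optimal society has a simple interpretation. Zipf's law for the sensitivities means that the thresholds $1/\theta$ are uniformly distributed, as in Granovetter's example \cite{granovetter}. Each new cooperator then recruits, on average, one more. Mistakes blur this chain, and the damage comes from its upper end, where the population runs out of agents to recruit. The discrete classes of Theorem~\ref{th:shape} are the arrangement of the last agents that hides this end best from the lower levels of cooperation. Contrarians, who can favor the resonance for uniform distributions \cite{tss}, are not needed to reach the optimum.

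These gains have a price. In our construction the guaranteed response time is of order $1/\delta$, and the population is tuned to $\beta$ and to the interval $[a,b]$. Exact tuning is not required, however. The proof of Theorem~\ref{th:N}(i) works for any population on $[0,\infty]$ whose distribution function is uniformly within $o(\delta)$ of the designed one. For $\kappa<1/2$, independent sampling of the agents achieves this with high probability.

Our results are asymptotic. They assume a well-mixed population, a common cost, and a social pressure that is linear in $n$. The lower bound also relies on the analyticity of the logit rule. The replicator rule of Ref.~\cite{tss} has transition rates with kinks and does not reduce to a single equation for $n$. Whether it has a positive steering threshold remains an open question.

\end{document}
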